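# A Converse to Nesterov's Theorem and a Global Eigenvalue Test for Classes of Composite Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a compact set $\mathcal S$ of $N\times N$ matrices containing the identity. A *composite game* is a sum of possibly nonlinear $N$-player games with pseudo-gradient Jacobians in $\mathcal S$, played through linear strategies on shared features. We prove that Nesterov's dynamics with damping $r/t$ reach an equilibrium in every composite game if and only if one change of basis makes $\mathcal S$ block triangular with fewer than $1+r/2$ diagonal blocks, all symmetric positive definite. If every composite game has an equilibrium, we also determine the optimal exponent of the condition number for methods that move in the span of past pseudo-gradients. It equals $\pi/(2\pi-2\theta)$, where $\theta$ is the supremum of the arguments of the Jacobian eigenvalues over the class. The upper bound is global and does not assume monotonicity.

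## Introduction

Nesterov's accelerated gradient dynamics (NAGD) were designed to minimize a convex function [17], and a game usually has no such function. Paek [13, 14] showed that, in a quadratic game with a diagonalizable pseudo-gradient matrix, NAGD converges exactly when the eigenvalues are real and nonnegative. Ochoa, Abdelgalil and Poveda [12] proved a related instability result by averaging. Having real eigenvalues is much weaker than being symmetric, which raises two questions. Are there classes of nonlinear games, other than potential games, on which NAGD works? Can eigenvalues decide global convergence at all? For a single vector field they cannot, since the Markus–Yamabe conjecture is false [4]. Accordingly, the spectral theory of acceleration of Azizian et al. [2] gives only local guarantees for nonlinear games. The global guarantees of Lee, Ryu and Yun [7] use monotonicity and a splitting of the field into a gradient and a remainder.

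This paper answers both questions for the class of all composite games over a compact set of Jacobians containing the identity. NAGD converges throughout such a class only when the class is a hierarchy of convex potential games in disguise, and the damping determines exactly how many levels are tolerated. When there is no such hierarchy but equilibria always exist, the eigenvalues still determine the best global complexity exponent of span methods. Both results rest on one fact: if a ray contains no eigenvalue of the class and lies outside its spectral sector, a single constant matrix certifies this, and the same matrix controls nonlinear trajectories.

## Notations and Preliminaries

For a square matrix, $\operatorname{He}(A)\triangleq(A+A^*)/2$. Matrices carry the inner product $\langle U,V\rangle\triangleq\operatorname{tr}(U^*V)$ and its norm $\|\cdot\|$. The null space of $A$ is $\mathcal N(A)$. Arguments of complex numbers lie in $(-\pi,\pi]$.

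### Composite Games and the Pseudo-Gradient

Throughout, $\mathcal S\subset\mathbb R^{N\times N}$ is compact and $I\in\mathcal S$. A *stage game* is an $N$-player game with scalar actions whose pseudo-gradient $F=(\partial J_i/\partial x_i)_{i}$ is $C^1$ and satisfies $DF(x)\in\mathcal S$ for all $x\in\mathbb R^N$. This includes the quadratic games $F(x)=Gx+b$ with $G\in\mathcal S$.

In a *composite game*, player $i$ chooses the $i$th row of a matrix $X\in\mathbb R^{N\times d}$, where $d$ is arbitrary. There are finitely many contexts $k$, each with a feature vector $a_k\in\mathbb R^d$ and a stage game $F_k$. The action profile in context $k$ is $Xa_k$, and each player pays the sum of its stage costs. The pseudo-gradient is

$$\mathbf F(X)=\sum_kF_k(Xa_k)\,a_k^\top,\qquad\text{and we require }H\triangleq\sum_ka_ka_k^\top\succ0.\tag{1}$$

This covers players who learn linear policies. It also covers copies of a game coupled along a graph, since the stage game $F(x)=x$ supplies regularizers and consensus penalties.

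The game has *condition number at most $\kappa$* if $\kappa^{-1}I\preceq H\preceq I$. An *equilibrium* is a zero $X^\star$ of $\mathbf F$. If the matrices in $\mathcal S$ have nonnegative diagonals, these zeros are exactly the Nash equilibria.

### Eigenvalues and Hidden Potentials

Call an operator on $\mathbb C^{N\times d}$ *admissible* if it has the form

$$\mathcal GV=\sum_kG_kVP_k,\qquad G_k\in\mathcal S,\quad P_k=P_k^*\succeq0,\quad\sum_kP_k\succ0.\tag{2}$$

The admissible operators with real $P_k$ are exactly the Jacobians of composite games. Each of them occurs in a quadratic composite game, with any prescribed constant term. Complex $P_k$ add no new eigenvalues, because $P\oplus\bar P$ is carried to the real matrix $\begin{bmatrix}\Re P&-\Im P\\ \Im P&\Re P\end{bmatrix}$ by a fixed unitary similarity.

The set $\mathcal S$ is *regular* if no admissible operator is singular. If it is not regular, some quadratic composite game has no equilibrium. For regular $\mathcal S$, define

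$$\theta\triangleq\sup\{|\arg\lambda|:\lambda\text{ is an eigenvalue of an admissible operator}\},\qquad\alpha^\star\triangleq2-\frac{2\theta}{\pi}.$$

We say that $\mathcal S$ has a *hidden potential with $m$ levels* if, in some basis of $\mathbb R^N$, all $G\in\mathcal S$ are block upper triangular for one partition into $m$ blocks, and all diagonal blocks $G^{jj}$ are symmetric positive definite. Each level is then a strongly convex potential game once the later levels are frozen. The *depth* $\ell$ is the least such $m$, with $\ell=\infty$ if there is none. Thus $\ell=1$ means that all stage games are gradients of strongly convex functions for one common inner product.

### Nesterov Dynamics and Span Methods

For $r>0$, NAGD is the equation

$$\ddot X(t)+\frac rt\dot X(t)+\mathbf F(X(t))=0,\qquad t\ge t_0>0.\tag{3}$$

A *span method* is any algorithm, adaptive or not, whose iterates satisf$X_n\in X_0+\operatorname{span}\{\mathbf F(X_0),\dots,\mathbf F(X_{n-1})\}$. Nesterov's method, heavy ball, extragradient and their restarted versions are examples.

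The *complexity exponent* of $\mathcal S$ is the infimum of all $q$ for which some span method halves the distance to $X^\star$ within $O(\kappa^q)$ steps. This must hold from every start, in every composite game with condition number at most $\kappa$.

### Scope of This Paper

Theorem 1 shows that (3) converges in all composite games if and only if $\ell<1+r/2$. Theorem 2 shows that the complexity exponent of a regular set is $1/\alpha^\star$.

## Multipliers from Eigenvalues

For $\alpha\in[0,2)$, a *multiplier of order $\alpha$* is a matrix $B\in\mathbb C^{N\times N}$ such that

$$\operatorname{He}(BG)\succ0\quad\forall\,G\in\mathcal S,\qquad\operatorname{He}(e^{i\pi\alpha/2}B)\succ0.\tag{4}$$

Since $I\in\mathcal S$, taking positive combinations gives

$$\operatorname{He}(zB)\succ0\qquad\text{whenever }z\ne0\text{ and }0\le\arg z\le\pi\alpha/2.\tag{5}$$

**Proposition 1** (Eigenvalues produce a multiplier)**.** *For $\alpha\in[0,2)$, the following are equivalent:*

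1. *$\mathcal S$ is regular and $\alpha<\alpha^\star$.*
2. *A multiplier of order $\alpha$ exists.*

*Moreover, if $\mathcal S$ is regular, then $\alpha^\star>0$ and every composite game has exactly one equilibrium.*

*Proof.* **(2 ⇒ 1).** For admissible $\mathcal G$ and $V\ne0$,

$$\Re\langle V,B\,\mathcal GV\rangle=\sum_k\Re\operatorname{tr}(BG_kVP_kV^*)>0.$$

By (5), the equation $\mathcal GV=-zV$ is therefore impossible for $z=0$ and for $0\le\arg z\le\pi\alpha/2$. Spectra of Jacobians are closed under conjugation, so $\mathcal S$ is regular and $\alpha\le\alpha^\star$. The inequality is strict because (4) is an open condition on $\alpha$.

**(1 ⇒ 2).** Put $\zeta=e^{i\pi\alpha/2}$, and let $\mathcal C$ be the convex hull of the compact set

$$\{Gvv^*:\ G\in\mathcal S\cup\{\zeta I\},\ v\in\mathbb C^N,\ \|v\|=1\}.$$

If $0\notin\mathcal C$, some functional $Y\mapsto\Re\operatorname{tr}(BY)$ is positive on $\mathcal C$, and this is (4).

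Suppose that $0\in\mathcal C$. Then $\sum_kG_kZ_k+\zeta Z=0$ for matrices $Z_k,Z\succeq0$ that are not all zero. Write $\sum_kZ_k+Z=VV^*$, where $V$ has full column rank. Then $Z_k=VP_kV^*$ and $Z=VQV^*$, with $P_k,Q\succeq0$ and $\sum_kP_k+Q=I$. Cancelling $V^*$ gives

$$\sum_kG_kVP_k+\zeta VQ=0.$$

Let $p_\varepsilon(z)$ be the determinant of the operator

$$W\mapsto\sum_kG_kWP_k+\varepsilon W+zW(Q+\varepsilon I).$$

We have $p_0(\zeta)=0$, while $p_0(1)\ne0$ by regularity. By Hurwitz's theorem, $p_\varepsilon$ has zeros $z_\varepsilon\to\zeta$ as $\varepsilon\downarrow0$. Substitute $W=W'(Q+\varepsilon I)^{-1/2}$ and multiply on the right by $(Q+\varepsilon I)^{-1/2}$. This exhibits $-z_\varepsilon$ as an eigenvalue of an admissible operator. Hence $\theta\ge\pi-\pi\alpha/2$, a contradiction.

**Remaining claims.** For $\alpha=0$, regularity alone contradicts $p_0(\zeta)=0$. A regular set thus has a multiplier $B$ of order $0$, so $\alpha^\star>0$. Let $B_0$ be the entrywise real part of $B$. Then $v^\top B_0Gv\ge c\|v\|^2$ for some $c>0$, all real $v$ and all $G\in\mathcal S$. Hence $B_0$ is invertible, and $B_0\mathbf F$ is Lipschitz and strongly monotone. It therefore has exactly one zero. □

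**Remark 1** (Computing the angle)**.** If $\mathcal S$ is finite or a polytope, (4) is a finite system of linear matrix inequalities. Thus $\theta$ can be computed by bisection on $\alpha$.

## Analysis of NAGD for Real and Non-Real Spectra

### Real spectrum: construction of the hidden potential

A subspace invariant under every $G\in\mathcal S$ is called *symmetric* if it carries an inner product making all the restrictions self-adjoint. Regularity and the condition $\theta=0$ pass to invariant subspaces and to quotients, because the corresponding admissible operators are restrictions and quotients of the original ones.

**Lemma 1** (Real eigenvalues force a hidden potential)**.** *We have $\ell<\infty$ if and only if $\mathcal S$ is regular and $\theta=0$.*

*Proof.* If $\ell<\infty$, every admissible operator is similar to a block triangular operator with self-adjoint positive definite diagonal blocks. Its eigenvalues are therefore positive.

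Conversely, it suffices to show that every minimal nonzero real invariant subspace is symmetric. We can then pass to the quotient and repeat. The resulting blocks are positive definite because their eigenvalues are positive. So assume that $\mathbb R^N$ itself is minimal.

Take multipliers of norm one with orders increasing to $2$, and let $B$ be a limit point. By (5), $\operatorname{He}(\pm B)\succeq0$ and $\operatorname{He}(iB)\succeq0$. Thus $S\triangleq iB$ is Hermitian, positive semidefinite and nonzero. For $G\in\mathcal S$, (4) gives

$$W\triangleq\frac{SG-G^\top S}{2i}\succeq0.$$

If $Sv=0$, then $v^*Wv=0$, so $Wv=0$ and $SGv=0$. Hence $G$ acts on $\mathbb C^N/\mathcal N(S)$, on which $S$ is an inner product. The imaginary part of the induced operator is represented by $W$. Its trace is the sum of the imaginary parts of some eigenvalues of $G$, which is zero. Therefore $W=0$.

The entrywise real part $S_0$ of $S$ is nonzero, positive semidefinite, and satisfies $S_0G=G^\top S_0$. Its null space is invariant, so $S_0\succ0$ by minimality. □

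### Depth of the hierarchy: resonance between levels

**Lemma 2** (The depth is attained by a Jordan block)**.** *If $\ell<\infty$, some quadratic composite game has a Jacobian with a Jordan block of size at least $\ell$.*

*Proof.* Choose a symmetric subspace of maximal dimension, pass to the quotient, and repeat. By Lemma 1 this gives a hidden potential with $m\ge\ell$ levels, and we work in its basis. Let $G_1,\dots,G_q\in\mathcal S$ span the linear span of $\mathcal S$. Let $\Delta_k$ be the block diagonal part of $G_k$.

**Step 1 (Consecutive levels cannot be decoupled).** Fix $j<m$, and write $A_k=G_k^{jj}$, $C_k=G_k^{j,j+1}$ and $D_k=G_k^{j+1,j+1}$. Let $R\ne0$ commute with every $D_k$. We claim that no $Y$ satisfies $C_kR=A_kY-YD_k$ for all $k$. Otherwise

$$\begin{bmatrix}A_k&C_k\\0&D_k\end{bmatrix}T=T\begin{bmatrix}A_k&0\\0&D_k\end{bmatrix},\qquad T\triangleq\begin{bmatrix}I&-Y\\0&R\end{bmatrix}.$$

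The action on the range of $T$ would be equivalent to the self-adjoint action on $\mathcal N(T)^\perp$. That range would be a symmetric subspace larger than level $j$, contrary to maximality.

By linear duality, there are real matrices $Z_k$ with

$$\sum_k(A_kZ_k-Z_kD_k)=0,\qquad\sum_k\operatorname{tr}(C_kRZ_k^\top)\ne0.\tag{6}$$

Start from $R_m=I$. Given $R_{j+1}$, choose $Z_k^j$ as in (6) with $R=R_{j+1}$. Let $R_j$ be the orthogonal projection of $\sum_kG_k^{j,j+1}R_{j+1}(Z_k^j)^\top$ onto the space of matrices commuting with every $G_k^{jj}$. That space contains $I$, so the projection preserves the trace. Hence $R_j\ne0$ for every $j$.

**Step 2 (The operator).** Let $P_k$ be the symmetric block tridiagonal $N\times N$ matrix with $(j,j+1)$ block $Z_k^j$ and diagonal blocks $\mu I$. Take $\mu$ so large that $P_k\succeq I$. By (6), $\sum_k\Delta_kP_k$ is symmetric. For $N\times N$ matrices, define

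$$\mathcal K_kV\triangleq G_kV-V\Delta_k,\qquad\mathcal LV\triangleq\sum_k(\mathcal K_kV)P_k.$$

For $0<\varepsilon\le1$, define

$$\mathcal M(V_0,V_1,\dots,V_q)\triangleq\Big(\mathcal LV_0+\varepsilon\sum_k\mathcal K_kV_k,\ \ \big(\varepsilon\mathcal K_kV_0+G_kV_k\big)_{k=1}^q\Big).$$

Regard the argument as one $N\times(q+1)N$ matrix. The coefficient of $G_k$, in the sense of (2), is then $\begin{bmatrix}P_k&\varepsilon I\\ \varepsilon I&I\end{bmatrix}\succeq0$, placed in positions $0$ and $k$. The coefficient of $I$ is symmetric. Thus $\mathcal M+\lambda I$ is admissible and real for large $\lambda$.

**Step 3 (Kernels of the levels).** With rows grouped by level, $\mathcal M$ is block upper triangular, and its diagonal blocks $\mathcal M_{jj}$ are self-adjoint. In this step $\mathcal K_k$ and $\mathcal L$ denote their diagonal blocks on level $j$. Eliminating $V_1,\dots,V_q$ from the kernel equation of $\mathcal M_{jj}$ gives

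$$(\mathcal L-\varepsilon^2\mathcal Q)V_0=0,\qquad\mathcal Q\triangleq\sum_k\mathcal K_k(G_k^{jj})^{-1}\mathcal K_k\succeq0.$$

The null space of $\mathcal Q$ is $\mathcal H_j\triangleq\{V:G_k^{jj}V=V\Delta_k\ \forall k\}$, and $\mathcal L$ vanishes on it. On $\mathcal H_j^\perp$, the determinant of $\mathcal L-\varepsilon^2\mathcal Q$ is a nonzero polynomial in $\varepsilon$. We may therefore fix $\varepsilon$ so that $\mathcal N(\mathcal M_{jj})=\mathcal H_j\times\{0\}$ for all $j$. Let $\Pi_j$ be the orthogonal projector onto this kernel.

**Step 4 (A pole of order $m$).** The $(1,m)$ block of $(zI-\mathcal M)^{-1}$ is

$$z^{-m}\,\Pi_1\mathcal M_{12}\Pi_2\cdots\mathcal M_{m-1,m}\Pi_m+O(z^{1-m}),\qquad z\to0.\tag{7}$$

The map $\Pi_j\mathcal M_{j,j+1}$ sends $V\in\mathcal H_{j+1}$ to the projection of $\sum_kG_k^{j,j+1}VP_k$ onto $\mathcal H_j$. This projection acts separately on column blocks, since the $\Delta_k$ are block diagonal.

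Suppose $V$ vanishes in the first $j$ column blocks and equals $R_{j+1}$ in the next one. Since $P_k$ is block tridiagonal, the image vanishes in the first $j-1$ column blocks and equals $R_j$ in the next one. Starting from $[0\ \cdots\ 0\ I]\in\mathcal H_m$, we arrive at a matrix with first block $R_1\ne0$. So (7) has a pole of order $m$, and $\mathcal M+\lambda I$ has a Jordan block of size $m$. □

### Long-run behavior

**Lemma 3** (One forced level)**.** *Let $f\in C^2$ have Hessian bounded above and below by positive constants, with minimum $f(0)=0$. Suppose $\ddot y+\frac rt\dot y+\nabla f(y)=g(t)$, where $\|g(t)\|=O(t^{-p})$ and $p>1$. Then, for every $\delta>0$,*

$$\|y(t)\|=O\big(t^{-\min(r/2,\,p-1)+\delta}\big).$$

*Proof.* Put $E=\frac12\|\dot y\|^2+f(y)+\frac r{2t}\langle y,\dot y\rangle$. For large $t$ this is comparable to $\|y\|^2+\|\dot y\|^2$, and

$$\dot E=-\frac r{2t}\big(\|\dot y\|^2+\langle y,\nabla f(y)\rangle\big)+O\big(t^{-2}E+\|g\|\sqrt E\big).$$

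For any $\delta>0$, the error term is eventually at most $\delta E/t+O(t^{1-2p})$. Convexity gives $\langle y,\nabla f(y)\rangle\ge f(y)$. Hence $\dot E\le-\frac r{4t}E+O(t^{1-2p})$ for large $t$, and $E\to0$.

Since $f\in C^2$, we now have $\langle y,\nabla f(y)\rangle=(2+o(1))f(y)$. Thus $\dot E\le-\frac{r-2\delta}tE+O(t^{1-2p})$ for large $t$. Integrating proves the claim. □

**Theorem 1** (Exact characterization of NAGD)**.** *Let $\mathcal S\ni I$ be compact and let $r>0$. The following are equivalent:*

1. *In every composite game, every solution of (3) converges to an equilibrium.*
2. *$\mathcal S$ has a hidden potential of depth $\ell<1+r/2$.*

*In that case $\|X(t)-X^\star\|=O(t^{\ell-1-r/2+\delta})$ for every $\delta>0$, and the exponent $\ell-1-r/2$ cannot be lowered. If $\mathcal S$ is regular and $\ell=\infty$, then (3) has an exponentially growing solution in some quadratic composite game.*

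*Proof.* **(2 ⇒ 1).** Equation (3) commutes with changes of basis in $\mathbb R^N$, so we use the basis of the hidden potential. Level $j$ of $\mathbf F$ depends only on levels $j,\dots,\ell$ of $X$. When the later levels are frozen at equilibrium, its Jacobian is self-adjoint and uniformly positive definite. It is then the gradient of a function as in Lemma 3.

Unfreezing the later levels adds a forcing term bounded by a constant times their errors. Level $\ell$ is unforced, so its error is $O(t^{-r/2+\delta})$. Each earlier level loses one power of $t$ by Lemma 3. The requirement $p>1$ holds at each step, for small $\delta$, because $\ell-1<r/2$.

**(1 ⇒ 2, and the remaining claims).** Statement 1 forces regularity. Put $\nu=(r-1)/2$, $z=\sqrt\lambda\,t$ and $\varphi_t(\lambda)=z^{-\nu}J_\nu(z)$. This function is entire in $\lambda$. In a quadratic game with Jacobian $\mathcal G$, the curve $X^\star+\varphi_t(\mathcal G)V$ solves (3) for every real $V$.

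If $\ell=\infty$, Lemma 1 provides an eigenvalue $\lambda\notin[0,\infty)$. Then $|\varphi_t(\lambda)|$ grows exponentially [1, 9.2.1]. Projecting onto a left eigenvector, as in [13], gives an exponentially growing solution.

If $\ell<\infty$, take the game of Lemma 2, and let $V$ be the $\ell$th vector of a Jordan chain with eigenvalue $\lambda>0$. Up to the factor $1/(\ell-1)!$, one coordinate of $\varphi_t(\mathcal G)V$ is

$$\partial_\lambda^{\ell-1}\varphi_t(\lambda)=(-t^2/2)^{\ell-1}z^{-\nu-\ell+1}J_{\nu+\ell-1}(z),$$

by [1, 9.1.30]. This oscillates with amplitude of order $t^{\ell-1-r/2}$. Hence convergence requires $\ell<1+r/2$, and the exponent is sharp. □

For the classical damping $3/t$, the condition reads $\ell\le2$. The bound $\|X(t)-X^\star\|^2=O(1/t^2)$ holds throughout the class exactly when $\ell=1$.

## Analysis of Momentum Methods for a General Spectral Angle

For $0<\alpha<2$, $0<\rho<1$ and $\eta>0$, consider the span method

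$$X_n=(1-\rho)^\alpha X_{n-1}-\sum_{j\ge1}\binom\alpha j(-\rho)^jX_{n-j}-\eta\,\mathbf F(X_{n-1}),\qquad n\ge1,\tag{8}$$

with $X_n=X_0$ for $n\le0$. It is gradient play at $\alpha=1$ and becomes heavy ball as $\alpha\to2$. Its weights are tempered fractional differences [8].

In this section $\mathcal S$ is regular. The positive constants $c,C$ depend only on $\mathcal S$, $\alpha$ and a fixed multiplier, and may change between lines. For a sequence $y$, put $\hat y(\omega)=\sum_ny_ne^{-in\omega}$.

### A frequency inequality for nonlinear games

**Lemma 4** (Multipliers control nonlinear trajectories)**.** *Let $B$ be a multiplier with entrywise real part $B_0$. There is a constant $K\ge1$ with the following property. Let $F$ be a stage game with $F(0)=0$, let $0<\sigma\le1/K$, and let $y\in\ell^2(\mathbb Z;\mathbb R^N)$. Put*

$$w_{n+1}=e^{\sigma n}F(e^{-\sigma n}y_n),\qquad M(\omega)=2\sin(\omega/2)B+K\sigma B_0.$$

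*Then*

$$\Re\int_0^\pi\hat y^*M\hat w\,d\omega\ge\int_0^\pi\big(c(\omega+\sigma)-C\omega^2\big)\|\hat y\|^2d\omega.\tag{9}$$

*Proof.* **Step 1 (Harmonic extension).** For $t\in\mathbb R$ and $s\ge0$, define

$$u(t,s)=\frac1{2\pi}\int_{-\pi}^\pi e^{i\omega t-|\omega|s}\hat y\,d\omega,\qquad p(t,s)=\frac1\pi\int_0^\pi\omega e^{i\omega(t+is)}\hat y\,d\omega.$$

The function $u$ is real and $u(n,0)=y_n$. With $\partial\triangleq\partial_t-i\partial_s$, we have $\partial u=ip$ and $\partial(p^*)=0$.

Put $g=e^{\sigma t}F(e^{-\sigma t}u)$ and $G=DF(e^{-\sigma t}u)\in\mathcal S$. Then $\|g\|\le C\|u\|$ and $\partial g=iGp+\sigma(g-Gu)$. Consequently,

$$\partial\big(e^{-\sigma s}p^*Bg\big)=ie^{-\sigma s}\big(p^*BGp+O(\sigma\|p\|\|u\|)\big).$$

The $L^2(dt)$ norms of $u$, $p$ and their derivatives are bounded in $s$, so we may integrate over the half-plane. The left side integrates to $i\int p^*Bg\,dt$ at $s=0$. By (4) and Young's inequality,

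$$\Re\int p^*Bg\big|_{s=0}dt\ge\iint e^{-\sigma s}\big(c\|p\|^2-C\sigma^2\|u\|^2\big)dt\,ds.$$

By Plancherel's identity, the right side equals $\frac1\pi\int_0^\pi\frac{2c\omega^2-C\sigma^2}{2\omega+\sigma}\|\hat y\|^2d\omega$. After renaming constants, this is at least $\int_0^\pi(c\omega-C\sigma)\|\hat y\|^2d\omega$.

**Step 2 (Sampling).** Let $g_0(t)=w_n=g(n-1,0)$ for $|t-n|<1/2$. On the line $s=0$,

$$\|p\|_{L^2}^2+\|g-g_0\|_{L^2}^2\le\|p\|_{L^2}^2+C\|\partial_tg\|_{L^2}^2\le C\int_0^\pi(\omega^2+\sigma^2)\|\hat y\|^2d\omega.$$

The Fourier transform of $g_0$ is $2\omega^{-1}\sin(\omega/2)\hat w$. Replacing $g$ by $g_0$ in Step 1 therefore gives

$$\Re\int_0^\pi2\sin(\omega/2)\,\hat y^*B\hat w\,d\omega\ge\int_0^\pi(c\omega-C\sigma-C\omega^2)\|\hat y\|^2d\omega.\tag{10}$$

**Step 3 (Low frequencies).** By (4), $y_{n-1}^\top B_0w_n\ge c\|y_{n-1}\|^2$. Since $\|w_n\|\le C\|y_{n-1}\|$, it follows that

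$$y_n^\top B_0w_n\ge c\|y_{n-1}\|^2-C\|y_n-y_{n-1}\|^2.$$

Summing over $n$ yields

$$\Re\int_0^\pi\hat y^*B_0\hat w\,d\omega\ge\int_0^\pi(c-C\omega^2)\|\hat y\|^2d\omega.$$

Add $K\sigma$ times this inequality to (10), with $K$ large. Since $K\sigma\le1$, we obtain (9). □

### The optimal exponent

**Theorem 2** (Eigenvalues determine the global complexity exponent)**.** *Let $\mathcal S\ni I$ be compact and regular.*

1. ***Global convergence.*** *For $0<\alpha<\alpha^\star$ there are $\eta,\gamma,C>0$, depending only on $\mathcal S$ and $\alpha$, with the following property. Put $\sigma=\gamma\kappa^{-1/\alpha}$ and $\rho=e^{-2\sigma}$. In every composite game with condition number at most $\kappa$, and from every $X_0$, method (8) satisfies*

$$\|X_n-X^\star\|\le C\kappa\,\sigma^{-3/2}e^{-\sigma n}\|X_0-X^\star\|.$$

2. ***Optimality among span methods.*** *For $\alpha>\alpha^\star$ there is $C$ such that, for all $\kappa\ge2$ and $n\ge1$, some quadratic composite game with condition number at most $\kappa$ and $X^\star\ne0$ has the following property. Every span method started at $0$ satisfies*

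$$\min_{j\le n}\|X_j-X^\star\|\ge2^{-1/2}\exp\big(-Cn\kappa^{-1/\alpha}\big)\|X^\star\|.$$

*Hence the complexity exponent of $\mathcal S$ is $1/\alpha^\star=\pi/(2\pi-2\theta)$.*

*Proof of 1.* Fix a multiplier $B$ of order $\alpha$. Translate $X^\star$ to $0$, and subtract from each stage game its value at the equilibrium. This leaves $\mathbf F$ unchanged and makes every $F_k(0)=0$. Write $\|V\|_H^2=\sum_k\|Va_k\|^2$, so that $\kappa^{-1}\|V\|^2\le\|V\|_H^2\le\|V\|^2$.

**Step 1 (An estimate on $\ell^2$).** Let $y$ be a real matrix sequence supported on $n\ge0$. Put $w_{n+1}=e^{\sigma n}\mathbf F(e^{-\sigma n}y_n)$, and let $\mathsf D$ be the unit delay. For $\tau\in[0,1]$, define

$$\mathcal T_\tau y=(1-e^{-\sigma}\mathsf D)^\alpha y-\tau e^\sigma(1-\rho)^\alpha\mathsf Dy+\eta\big((1-\tau)yH+\tau e^\sigma w\big).$$

For $y\in\ell^2$, we bound $\mathcal I\triangleq\Re\int_0^\pi\langle\hat y,M\widehat{\mathcal T_\tau y}\rangle\,d\omega$ from below.

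On $[0,\pi]$, the symbol $(1-e^{-\sigma-i\omega})^\alpha$ has argument in $[0,\pi\alpha/2]$ and modulus comparable to $(\omega+\sigma)^\alpha$. By (5), the first term contributes at least $(c\omega-C\sigma)(\omega+\sigma)^\alpha\|\hat y\|^2$ to the integrand. The second contributes at least $-C(\omega+\sigma)\sigma^\alpha\|\hat y\|^2$. Treating large and bounded values of $\omega/\sigma$ separately, their sum is at least

$$\big(c\omega^{1+\alpha}-C(\omega+\sigma)\sigma^\alpha\big)\|\hat y\|^2.$$

For the term $w$, apply Lemma 4 to each sequence $ya_k$ and sum over $k$. For the term $yH$, use $\operatorname{He}M\succeq c(\omega+\sigma)I$. Altogether,

$$\mathcal I\ge\int_0^\pi\Big[\big(c\omega^{1+\alpha}-C(\omega+\sigma)\sigma^\alpha\big)\|\hat y\|^2+\eta\big(c(\omega+\sigma)-C\omega^2\big)\|\hat y\|_H^2\Big]d\omega.$$

Fix these values of $c$ and $C$. There is $C'$ such that $C\omega^2\le\frac c2\omega+C'\omega^{1+\alpha}$ on $[0,\pi]$. Choose $\eta\le c/C'$, and then choose $\gamma\le1/K$ with $C\gamma^\alpha\le c\eta/4$. This gives $\mathcal I\ge\frac{c\eta\sigma}{4\kappa}\int_0^\pi\|\hat y\|^2d\omega$. Since $M$ is uniformly bounded,

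$$\|y\|_{\ell^2}\le\Gamma\|\mathcal T_\tau y\|_{\ell^2}\quad\text{for all }y\in\ell^2,\qquad\Gamma=O(\kappa/\sigma).\tag{11}$$

**Step 2 (Removing the assumption $y\in\ell^2$).** We use the homotopy argument of Megretski and Rantzer [10]. Each $\mathcal T_\tau$ is a causal bijection of one-sided sequences, with a causal inverse. Call $\tau$ *good* if $\mathcal T_\tau^{-1}$ preserves $\ell^2$. The value $0$ is good, because $(1-e^{-\sigma}z)^\alpha+\eta h\ne0$ for $|z|\le1$ and every eigenvalue $h$ of $H$.

Let $\|\cdot\|_n$ be the $\ell^2$ norm up to time $n$, and let $\tau$ be good. For any sequence $y$, apply (11) to the preimage of the truncation of $\mathcal T_\tau y$ at time $n$. By causality, $\|y\|_n\le\Gamma\|\mathcal T_\tau y\|_n$.

We also have $\|\mathcal T_\tau y-\mathcal T_{\tau'}y\|_n\le C|\tau-\tau'|\,\|y\|_n$. So every $\tau'$ within $1/(2C\Gamma)$ of $\tau$ satisfies $\|y\|_n\le2\Gamma\|\mathcal T_{\tau'}y\|_n$ and is good. After finitely many such steps, $\tau=1$ is good.

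**Step 3 (The iterates).** Take $y_n=e^{\sigma n}X_n$ for $n\ge0$. By (8), $(\mathcal T_1y)_0=X_0$, and for $n\ge1$,

$$(\mathcal T_1y)_n=-e^{\sigma n}\sum_{j>n}\binom\alpha j(-\rho)^jX_0.$$

The binomial coefficients are absolutely summable, so $\|(\mathcal T_1y)_n\|\le Ce^{-\sigma n}\|X_0\|$. Step 2 and (11) give $\|y\|_{\ell^2}\le C\Gamma\sigma^{-1/2}\|X_0\|$, which proves the claim. □

*Proof of 2.* Choose a Jacobian $\mathcal G_0$ with an eigenvalue of argument $\phi\in[0,\theta]$ such that $\beta\triangleq2-2\phi/\pi\le\alpha$. By Proposition 1, $\phi<\pi$. For a small $c_0>0$, every point of

$$\Omega=\{\kappa^{-1}+z:\ |z|\le c_0,\ |\arg z|\le\phi\}$$

is an eigenvalue of an operator $a\mathcal G_0+(b+\kappa^{-1})I$, with $a,b\ge0$, whose game has condition number at most $\kappa$.

**Step 1 (A polynomial inequality).** On the half-plane $\Re s>0$, put

$$\Lambda(s)=\kappa^{-1}+\frac{c}{1-s^{-\beta}}.$$

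On the imaginary axis, $-s^{-\beta}$ has argument $\pm\phi$. Thus $\Lambda$ maps that axis into $\Omega$ if $c$ is small. Its only pole is a simple one at $s=1$, and it vanishes at $s_0=(1+c\kappa)^{-1/\beta}$.

Let $P$ be a polynomial of degree at most $n$ with $P(0)=1$. Then $P(\Lambda(s))\big(\frac{1-s}{1+s}\big)^n$ is bounded and holomorphic. Let $\nu$ be the image under $\Lambda$ of the Poisson measure at $s_0$. The Poisson formula and the Cauchy–Schwarz inequality give

$$\int_\Omega|P|^2d\nu\ge\Big(\frac{1-s_0}{1+s_0}\Big)^{2n}\ge\exp\big(-2Cn\kappa^{-1/\alpha}\big).\tag{12}$$

Only finitely many moments of $\nu$ are involved. By Carathéodory's theorem, we may replace $\nu$ by a finitely supported probability measure $\sum_j\nu_j\delta_{\lambda_j}$ on $\Omega$.

**Step 2 (The game).** Let $\mathcal G$ be the direct sum of the operators corresponding to the $\lambda_j$, with features in orthogonal subspaces. In the $j$th summand, take a unit left eigenvector $W_j$ for $\lambda_j$. Normalizing its real or imaginary part gives a real unit $V_j$ with $|\langle W_j,V_j\rangle|^2\ge1/2$. Choose the constant term so that $X^\star=\bigoplus_j\sqrt{\nu_j}\,V_j$.

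Up to step $n$, the error of a span method is $-P(\mathcal G)X^\star$ for some polynomial $P$ as above. Its squared norm is at least $\frac12\sum_j\nu_j|P(\lambda_j)|^2$. Now apply (12). □

**Corollary 1** (NAGD tests for acceleration)**.** *For a compact regular $\mathcal S\ni I$, the following are equivalent:*

1. *The complexity exponent is Nesterov's exponent $1/2$.*
2. *For some $r>0$, NAGD converges to the equilibrium in every composite game.*
3. *$\mathcal S$ has a hidden potential.*

*Proof.* By Lemma 1 and the two theorems, each statement is equivalent to $\theta=0$. □

### Remarks on related stability criteria

**Remark 2** (A Markus–Yamabe theorem for classes)**.** Take $\alpha=1$ in Theorem 2. If $\mathcal S$ is regular and $\theta<\pi/2$, gradient play with a small constant step converges globally in every composite game. For a single game $F$ with bounded Jacobian, one may take $\mathcal S$ to be the closure of $\{DF(x)\}\cup\{I\}$. The condition $\alpha<\alpha^\star$ is Matignon's eigenvalue criterion for linear fractional systems [9]. Here it is applied to the whole class and gives a nonlinear conclusion.

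**Remark 3** (Origins of the methods)**.** Proposition 1 is in the spirit of the losslessness results for scalings in robust control [11]. Klep and Volčič [6] showed that evaluating a pencil on matrices of all sizes detects its coefficient algebra modulo the radical. Lemma 4 is a relative of the off-axis circle criterion [3] and of Kaplan's use of the Hilbert transform in time [5]. The usual Zames–Falb multipliers require a gradient nonlinearity [15], which Lemma 4 does not. The conformal-mapping technique of the lower bound is classical; see [2, 16] for its use in games.

**Remark 4** (What is not claimed)**.** The converse statements concern the whole class, so NAGD may converge in an individual game without a hidden potential. The lower bound covers span methods only. It does not cover methods that precondition by $H$ or use different coefficients for different players, as in [16]. The endpoint $\alpha=\alpha^\star$ is left open, and method (8) uses the full history of iterates.

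## Worked Examples

**Stable games can combine into an unstable one.** For $0<\varepsilon<1/2$, let

$$\mathcal S=\left\{I,\ \begin{bmatrix}1&0\\0&2\end{bmatrix},\ \begin{bmatrix}1&\varepsilon\\-\varepsilon&2\end{bmatrix}\right\}.$$

Every positive combination of these matrices is diagonalizable with positive eigenvalues, and so passes the test of [14]. The set is regular, since $B=I$ is a multiplier of order $0$. It has no common invariant line. An inner product symmetrizing the second matrix must be diagonal, and then it cannot symmetrize the third. Thus $\ell=\infty$. NAGD diverges exponentially in some composite game, and the complexity exponent exceeds $1/2$.

**A hierarchy too deep for damping $3/t$.** Let $\Delta=\operatorname{diag}(1,2,3)$, let $U$ be the $3\times3$ upper shift, and take $\mathcal S=\{I,\Delta,\Delta+U\}$. Again every positive combination passes the test. The only common invariant subspaces form the coordinate flag, so $\ell=3$. With $r=3$, some composite game has a solution whose amplitude grows like $t^{1/2}$. Convergence throughout the class holds exactly when $r>4$.

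**Near-Nesterov acceleration without monotonicity.** Let $R$ be the planar rotation by $\chi\in(0,\pi/4)$, and let $0<\varepsilon\le1$. Let $\mathcal S$ consist of $I$ and all matrices $RA$ with nonnegative diagonal, where $A$ is symmetric and $\varepsilon I\preceq A\preceq2I$.

For $0<\beta<\pi/2-\chi$, the normal matrix $B=e^{-i\beta}R^{-1}$ satisfies (4) whenever $\pi\alpha/2<\pi/2+\beta-\chi$. Hence $\theta\le2\chi$. The complexity exponent is at most $\pi/(2\pi-4\chi)$, which tends to $1/2$ as $\chi\to0$.

For small $\varepsilon$, however, no inner product makes all of $\mathcal S$ monotone. Otherwise, letting $\varepsilon\to0$ would give a nonzero symmetric $S$ with $\operatorname{He}(SRvv^\top)\succeq0$ for all unit vectors $v$ with polar angle in $[0,\pi/2-\chi]$. Each such $v$ would be an eigenvector of $SR$. Then $S$ would be a nonzero multiple of $R^{-1}$, which is not symmetric.
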